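\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\etab}{\bar\eta}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}

\title{Convex Concentration from $\eta$-Mixing\\ without the Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two standard concentration inequalities for dependent sequences are stated in terms of the $\eta$-mixing coefficients. The one for the Hamming metric is dimension-free when the coefficients are summable. Samson's inequality, which covers convex functions and Talagrand's convex distance, asks that their square roots be summable. We show that the square root can be dropped. For a measure on $\Omega^n$, with $\Omega$ finite and $\etab_{ij}\le\eta(j-i)$, Marton's weak transportation inequalities hold with constant $C\sum_{k\ge0}\eta(k)$, where $C$ is universal. No factor depending on $n$ or $\Omega$ is lost. The constant also stays bounded for some nonsummable rates: $\eta(k)=O(k^{-1}\log^{-a}k)$ suffices for any $a>1/2$. In the other direction, for $\gamma<2/3$ the rate $k^{-\gamma}$ does not imply a convex distance inequality uniform in $n$ and $\Omega$.
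\end{abstract}

\section{Introduction}

\subsection{Background}

Talagrand \cite{Tal} proved that under a product measure on $[0,1]^n$, a convex function that is $1$-Lipschitz for the Euclidean metric has Gaussian tails on a scale independent of $n$. Marton \cite{Mar96} obtained this from a transportation inequality and extended it to contracting Markov chains. Samson \cite{Sam} extended it to arbitrary measures, at a price expressed by the following coefficients.

Let $\mu$ be the law of $(X_1,\dots,X_n)\in\Omega^n$. For $i<j\le n$ put
\[
\etab_{ij}=\max_{y,w,w'}\nrm{\mu(X_j^n\in\cdot\mid X_1^i=yw)-\mu(X_j^n\in\cdot\mid X_1^i=yw')},
\]
where the norm is total variation, $y\in\Omega^{i-1}$, $w,w'\in\Omega$, and both histories have positive probability. Put $\etab_{ii}=1$. Let $\Delta$ and $\Gamma$ be the upper triangular matrices with entries $\etab_{ij}$ and $\sqrt{\etab_{ij}}$. Samson's theorem says that if $\Omega\subset[0,1]$ and $f$ is convex and Euclidean $1$-Lipschitz, then
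\begin{equation}\label{eq:samson}
\mu\{|f-\mu f|>t\}\le2\exp\bigl(-t^2/(2\nrm{\Gamma}_2^2)\bigr).
\end{equation}
If instead $f$ is $n^{-1/2}$-Lipschitz for the Hamming metric, then
\begin{equation}\label{eq:KR}
\mu\{|f-\mu f|>t\}\le2\exp\bigl(-t^2/(2\nrm{\Delta}_\infty^2)\bigr).
\end{equation}
This is due to Kontorovich and Ramanan \cite{KR} and to Chazottes, Collet, K\"ulske and Redig \cite{CCKR}; see also \cite{Mar98,Rio}.

Kontorovich \cite{Kon} estimates $\etab_{ij}$ for Markov chains and trees in order to apply both inequalities, and points out the difficulty of comparing them. They demand quite different amounts of mixing. If $\etab_{ij}$ is of order $(j-i)^{-\gamma}$ with $1<\gamma<2$, then \eqref{eq:KR} is dimension-free, while $\nrm{\Gamma}_2$ grows like $n^{1-\gamma/2}$. Measures with essentially arbitrary coefficients exist \cite{Kon08}.

The Hamming inequality has since been refined in several directions \cite{Pau,KRag,CGT}. On the convex side, Wintenberger \cite{Win} extended Samson's argument to other metrics, using quadratic coupling coefficients; for the discrete metric these are again square roots of probabilities. We know of no published result giving dimension-free convex concentration from summability of the coefficients alone.

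\subsection{Main results}

Put
\[
\eta(k)=\max_i\etab_{i,i+k},\qquad M=\sum_{k\ge0}\eta(k).
\]
Thus $M=\nrm{\Delta}_\infty$ when $\etab_{ij}$ depends only on $j-i$. Our main result (Theorem \ref{thm:main} and Corollary \ref{cor:main}) is that, for finite $\Omega$, the transportation inequalities behind \eqref{eq:samson} hold with a universal multiple of $M$ in place of $\nrm{\Gamma}_2$. In particular,
\[
\mu\{|f-\mu f|>t\}\le2\exp\bigl(-t^2/(CM^2)\bigr)
\]
for every convex $1$-Lipschitz $f$, and Talagrand's convex distance inequality holds on the same scale. So the mixing that gives \eqref{eq:KR} in this setting already gives the stronger, convex form of concentration.

The theorem goes somewhat past summability. The constant is bounded when $\eta(k)=O(k^{-1}\log^{-a}k)$ with $a>1/2$, although for $a\le1$ both $\nrm{\Gamma}_2$ and $\nrm{\Delta}_\infty$ may then diverge. If only the row sums of $\Delta$ are controlled, we obtain the constant $C\nrm{\Delta}_\infty\log\log n$. On the negative side, Theorem \ref{thm:counter} shows that the rate $k^{-\gamma}$ is insufficient for every $\gamma<2/3$, when the alphabet may grow with $n$.

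\begin{remark}
The square root has a concrete source. Changing one coordinate may force a change in the next $k$, with probability $\eta(k)$. This rare event may be predictable from the configuration, and the quadratic transportation cost then charges $\sqrt{\eta(k)}$ for it. We avoid making these long changes. We first collect many elementary changes into one, to exploit martingale cancellation. If the result involves a long change, we connect its endpoints in another way: a few edits make the affected block independent of the remote future, and the block is then transported by the very inequality we are proving. The last step is needed so rarely that its cost can be absorbed.
\end{remark}

Section \ref{sec:notation} fixes notation, and Section \ref{sec:decouple} contains two lemmas on which the rerouting rests. The transportation inequalities are proved in Section \ref{sec:main}. The counterexample is in Section \ref{sec:counter}.

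\subsection{Notation and definitions}\label{sec:notation}

Throughout, $\Omega$ is finite, coordinates are called \emph{sites}, and $X_i^j=(X_i,\dots,X_j)$. The letter $C$ denotes universal constants. We set $\etab_{ij}=0$ for $j>n$. Both $j\mapsto\etab_{ij}$ and $\eta$ are nonincreasing.

Relative entropy is written $H(\nu|\mu)$. Marton's weak transportation cost is
\[
d(\rho,\rho')=\inf\Bigl(\sum_u\E\bigl[\P(Z_u\ne Z'_u\mid Z)^2\bigr]\Bigr)^{1/2},
\]
the infimum being over couplings of $Z\sim\rho$ and $Z'\sim\rho'$. It is not symmetric. It satisfies the triangle inequality, by gluing and Jensen's inequality. Let $\kappa(\mu)$ be the least $\kappa$ such that
\begin{equation}\label{eq:T}
\max\{d(\mu,\nu),\,d(\nu,\mu)\}\le\kappa\sqrt{H(\nu|\mu)}\qquad\text{for all }\nu.
\end{equation}
Samson proves $\kappa(\mu)\le\sqrt2\nrm{\Gamma}_2$. We need only the finiteness of $\kappa$. An optimal total variation coupling gives
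\begin{equation}\label{eq:crude}
d(\rho,\rho')^2\le n\sum_x\frac{(\rho(x)-\rho'(x))_+^2}{\rho(x)}\le4n\sum_x\bigl(\sqrt{\rho(x)}-\sqrt{\rho'(x)}\bigr)^2,
\end{equation}
whence $\kappa(\mu)\le2\sqrt n$.

We recall how \eqref{eq:T} is used \cite{Mar96,Sam}. Suppose that
\begin{equation}\label{eq:class}
f(x)-f(y)\le\sum_u\alpha_u(x)\ind{x_u\ne y_u},\qquad\nrm{\alpha(x)}_2\le1.
\end{equation}
By Cauchy--Schwarz, $|\nu f-\mu f|\le\kappa\sqrt{H(\nu|\mu)}$. Taking for $\nu$ the measure $\mu$ conditioned on a tail event of $f$ gives
\[
\mu\{|f-\mu f|>t\}\le2e^{-t^2/\kappa^2}.
\]
Convex $1$-Lipschitz functions on $[0,1]^n$ satisfy \eqref{eq:class}, and so do the functions in \eqref{eq:KR}. So does Talagrand's convex distance
\[
d_c(x,E)=\max_{\alpha\ge0,\ \nrm{\alpha}_2\le1}\ \min_{y\in E}\ \sum_u\alpha_u\ind{x_u\ne y_u},
\]
for which conditioning on $E$ and on $\{d_c\ge t\}$ gives
\begin{equation}\label{eq:tal}
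\mu(E)\,\mu\{d_c(\cdot,E)\ge t\}\le e^{-t^2/(2\kappa^2)}.
\end{equation}

A \emph{continuation} of $\mu$ from site $i$ is a measure of the following kind. The sites before $i$ are fixed, $X_i$ has an arbitrary law on the values that give a history of positive probability, and the later sites follow the conditional laws of $\mu$. The mixing coefficients of a continuation are at most those of $\mu$, and its continuations are continuations of $\mu$. We write
\[
\kappa_*=\sup\{\kappa(\rho):\rho\text{ is a continuation of }\mu\},
\]
so that $\kappa(\mu)\le\kappa_*\le2\sqrt n$.

\section{Decoupling and recoupling}\label{sec:decouple}

Goldstein's theorem \cite{Gol} states that any two laws on sequences have a coupling $(Z,Z')$ in which, for all $j$ at once, $\P(Z_j^n\ne Z_j'^{\,n})$ equals the total variation distance between the laws of these tails. Apply it to $\mu$ conditioned on two histories $yw,yw'\in\Omega^i$. We obtain a kernel that changes site $i$ from $w$ to $w'$ and maps the first conditional law to the second. We call it a \emph{switch} at site $i$. Its \emph{length} $L$ is the least $k\ge0$ such that no site from $i+k$ on is changed. If the input has the first conditional law, then
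\begin{equation}\label{eq:switch}
\P(L>k)\le\etab_{i,i+k}.
\end{equation}

In the next two lemmas, $\rho$ is a continuation of $\mu$ from a site greater than $a$, and $T>a$. A configuration is written $(X,B)$, where $X$ consists of the sites before $T$ and the \emph{tail} $B$ of the others, if any. Their laws under $\rho$ are $\rho_X$ and $\rho_B$. For $a<u<T$ put
\[
\psi_u=\sum_{l=a+1}^u\etab_{lT}\,\etab_{lu}.
\]

\begin{lemma}\label{lem:decouple}
Given $(X,B)\sim\rho$, one can draw $\tilde X\sim\rho_X$, independent of $B$, so that $\P(\tilde X_u\ne X_u)\le\psi_u$ for $a<u<T$.
\end{lemma}

\begin{proof}
We may assume $T\le n$. Let $\rho^l$ be the law obtained by drawing $X\sim\rho_X$ and then drawing $B$ from its conditional law given $X_1^l$ only. Then $\rho^{T-1}=\rho$ and $\rho^a=\rho_X\otimes\rho_B$.

To pass from $\rho^l$ to $\rho^{l-1}$, condition on $X_1^{l-1}$. The two laws of $(X_l,B)$ have the same $B$-marginal and are within $\etab_{lT}$ in total variation. So we can keep $B$ and draw the new value of $X_l$, using only $(X_1^l,B)$, in such a way that it differs from the old value with probability at most $\etab_{lT}$. Under both measures, $X_{l+1}^{T-1}$ is independent of $B$ given $X_1^l$ and has its conditional law under $\mu$. If $X_l$ changes, we may therefore complete the passage by a switch restricted to the sites before $T$. By \eqref{eq:switch}, site $u\ge l$ changes with probability at most $\etab_{lT}\etab_{lu}$. Compose these passages for $l=T-1,\dots,a+1$.
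\end{proof}

\begin{lemma}\label{lem:recouple}
Let $\zeta,\zeta'\le\rho/\theta$ be probability measures with the same $B$-marginal, where $0<\theta\le1$. They have a coupling $(Z,Z')$ such that
\[
\P(Z_u\ne Z'_u\mid Z)\le s_u(Z)+v_u(Z),
\]
where $s_u,v_u$ take values in $[0,1]$, vanish unless $a<u<T$, and satisfy
\[
\E s_u\le2\psi_u/\theta,\qquad\E\sum_uv_u^2\le4\kappa_*^2\log(1/\theta).
\]
\end{lemma}

\begin{proof}
The marginal $\rho_X$ satisfies \eqref{eq:T} with constant $\kappa_*$. Indeed, extending a law of $X$ by the conditional law of $B$ under $\rho$ preserves relative entropy, and forgetting $B$ does not increase $d$.

Apply the kernel of Lemma \ref{lem:decouple} to $\zeta$ and to $\zeta'$, keeping the tail. This gives $\tilde Z$ and $\tilde Z'$, whose laws are at most $(\rho_X\otimes\rho_B)/\theta$. Each application changes site $u$ with probability at most $\psi_u/\theta$.

Write the common law of the tail as $g\rho_B$. Given $B=b$, the $X$-parts of $\tilde Z$ and $\tilde Z'$ have densities at most $1/(\theta g(b))$ with respect to $\rho_X$. By \eqref{eq:T} and the triangle inequality, they can be coupled at squared cost at most $4\kappa_*^2\log(1/(\theta g(b)))$. The average of this over $b\sim g\rho_B$ is at most $4\kappa_*^2\log(1/\theta)$, since $\rho_B(g\log g)\ge0$.

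Glue the three couplings into a Markov chain $Z,\tilde Z,\tilde Z',Z'$. Let $s_u$ be the probability, given $Z$, that the first or third transition changes site $u$. Let $v_u$ be the same for the second transition. Jensen's inequality gives the bound on $v$.
\end{proof}

\section{Transportation inequalities}\label{sec:main}

\subsection{Preliminaries}

Fix a measure $\nu$ whose density $h$ with respect to $\mu$ is positive on the support of $\mu$. By \eqref{eq:crude} it suffices to prove \eqref{eq:T} for such $\nu$.

To make the density martingale continuous, we reveal each coordinate gradually through Gaussian noise, as in stochastic localization \cite{Eld}. During the time interval $[i-1,i)$ we observe the path $(v\,e_{X_i}+\mathcal W^i_v)_{v\ge0}$, sped up to fit the interval. Here the $e_w$ are the unit vectors of $\mathbb R^\Omega$ and the $\mathcal W^i$ are independent Brownian motions. The observations up to time $i$ determine $X_1^i$.

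A \emph{record} $\omega$ consists of the observations up to a stopping time. Let $\mu_\omega$ be the conditional law of $X_1^n$ given $\omega$ under $\mu$. If $\omega$ ends in $[i-1,i]$, then $\mu_\omega$ is a continuation from site $i$. The number $h(\omega)=\mu_\omega h$ is the likelihood ratio of the record under $\nu$ and $\mu$. As a function of time it is a continuous $\mu$-martingale, bounded away from $0$ and $\infty$. Denote its logarithm by $\ell_t$.

From now on, $\E$ refers to records with their law under $\nu$. By the theorems of It\^o and Girsanov, $\ell=N+\frac12\langle N\rangle$ for a continuous martingale $N$. Doob's inequality then gives, for stopping times $\tau\le\tau'$,
\begin{equation}\label{eq:osc}
\E\min\bigl\{1,(\osc_{[\tau,\tau']}\ell)^2\bigr\}\le C\,\E(\ell_{\tau'}-\ell_\tau).
\end{equation}

Fix a small power of two $\eps<1/16$. A \emph{window} is a time interval $I=[a,b]\subset[0,n]$ with integer endpoints. Put $|I|=b-a$ and
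\[
D_I=\E(\ell_b-\ell_a)+\eps^2|I|.
\]
Over any partition of $[0,n]$ into windows, these numbers add up to $D=H(\nu|\mu)+\eps^2n$.

\subsection{Cutting windows into pieces}

Consider the grids $\la\mathbb Z$ with spacings $\la=\eps,2\eps,\dots,1/16$. The first \emph{visit} to a grid in a window $I$ is the first time in $I$ at which $\ell$ lies on the grid. Each later visit is the next time at which $\ell$ lies at a grid point different from that of the previous visit.

Cut $I$ at the first two visits to every grid, and at all visits to the coarsest grid. The resulting intervals are the \emph{pieces} of $I$. Almost surely there are finitely many. The \emph{amplitude} $\la_P$ of a piece $P$ is the smallest spacing whose second visit has not occurred by the start of $P$, or $1/16$ if there is none. It is determined by the record at the start of $P$.

A piece is \emph{full} if $\la_P=1/16$, and \emph{small} otherwise. Let $\Lambda_I$ be the largest amplitude of a piece of $I$. Pieces of windows of length one are called \emph{steps}. Sums over $P$ will run over the pieces of $I$, and sums over $Q$ over the steps contained in $I$.

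\begin{lemma}\label{lem:pieces}
Let $I$ be a window.
\begin{itemize}
\item[(a)] If $I'\subset I$ is a window, every piece of $I'$ lies in a piece of $I$.
\item[(b)] The oscillation of $\ell$ on a piece $P$ is at most $2\la_P$.
\item[(c)] At most two small pieces of $I$ have any given amplitude.
\item[(d)] $\E\sum_P\la_P^2\le CD_I$.
\item[(e)] For any random variable $Y\in[0,1]$,
\[
\E\Bigl[Y\sum_Q\la_Q\Bigr]\le C\Bigl(\nrm{Y}_2\sqrt{|I|D_I}+D_I\Bigr).
\]
\item[(f)] If $0\le y_P\le6\la_P$, then $\min\{1,\sum_Py_P\}^2\le C\sum_P\la_Py_P$.
\end{itemize}
\end{lemma}

\begin{proof}
A $q$th visit in $I$ that falls in $I'$ is one of the first $q$ visits in $I'$. This gives (a).

Before the second visit to $\la\mathbb Z$, the path meets at most one point of that grid. The same holds between consecutive visits. This gives (b).

Small pieces of amplitude $\la$ start before the second visit to $\la\mathbb Z$. They start no earlier than the second visit to $\frac\la2\mathbb Z$, or than the start of $I$ if $\la=\eps$. The only possible cut strictly between these two times is the first visit to $\la\mathbb Z$, because a first visit to a coarser grid in this period must coincide with it. This gives (c).

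A piece of amplitude $\la>\eps$ exists only if $\osc_I\ell\ge\la/2$. Let $V$ count the visits to the coarsest grid after the first. There are at most $V+2$ full pieces, so
\[
\sum_P\la_P^2\le2\eps^2+C\min\{1,(\osc_I\ell)^2\}+V.
\]
Applying \eqref{eq:osc} to $I$, and to each interval from one visit to the next (stopped at $b$), proves (d).

In a window $J$ of length one, (c) gives $\sum_{Q\subset J}\la_Q\le4\Lambda_J+16\sum_{Q\subset J}\la_Q^2$. Now (e) follows from (d), Cauchy--Schwarz and $\sum_J\sqrt{D_J}\le\sqrt{|I|D_I}$.

For (f), the sum over small pieces satisfies
\[
\Bigl(\sum y_P\Bigr)^2\le2\sum_Py_P\sum_{\la_{P'}\le\la_P}y_{P'}\le48\sum_P\la_Py_P,
\]
and the sum over full pieces satisfies $\min\{1,\sum y_P\}^2\le\sum y_P=16\sum\la_Py_P$.
\end{proof}

\subsection{A path from $\mu$ to $\nu$}

A \emph{node} is a pair $(\omega,z)$, where $\omega$ is a record ending at the boundary of a step and $z\in\Omega^n$. The following is a variant of the sequential coupling of Marton and Samson. It uses rejection sampling with a height variable that is retained from step to step, so that cancelling fluctuations of $h$ disturb little mass.

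\begin{lemma}\label{lem:path}
There is a random path of nodes $(\omega_0,Z_0),(\omega_1,Z_1),\dots$, one for each step boundary, with the following properties.
\begin{itemize}
\item[(a)] The $\omega_q$ are initial segments of a single record, which has its law under $\nu$. Given $\omega_q$, the law of $Z_q$ is $\mu_{\omega_q}$. In particular, the first configuration has law $\mu$ and the last has law $\nu$.
\item[(b)] The configuration changes only at certain steps, called moves, and a move is a switch at the site being revealed. Given the record at the start of a step $Q$, the probability that $Q$ is a move of length greater than $k$ is at most $2\la_Q\eta(k)$.
\item[(c)] Given the node at either end of a piece $P$, the probability that $P$ contains a move is at most $4\la_P$.
\item[(d)] Given any node, the probability that it lies in a piece, of any window, that contains a move is at most $1/4$.
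\end{itemize}
\end{lemma}

\begin{proof}
We attach a height $U$ to each node, and maintain the following law for $(\omega_q,Z_q,U_q)$:
\begin{equation}\label{eq:law}
\mu(d\omega)\,\mu_\omega(dz)\,\ind{0\le y\le h(\omega)}\,dy.
\end{equation}
Initially $Z_0\sim\mu$ and $U_0$ is uniform on $[0,1]$.

From $(\omega,Z,U)$, extend $\omega$ by one step $Q$, observing the current site $i$ of $Z$ with fresh noise. Call the result $\tilde\omega$. If $U\le h(\tilde\omega)$, go to $(\tilde\omega,Z,U)$. Otherwise make a move, as follows. Draw $(\omega',U')$ with law proportional to
\[
\mu(d\omega'\mid\omega)\,\ind{h(\omega)<y\le h(\omega')}\,dy,
\]
draw $w'$ from the law of site $i$ under $\mu_{\omega'}$, and switch site $i$ of $Z$ to $w'$.

Since $h$ is a $\mu$-martingale, the rejected mass equals the mass of the last display. The decision to move does not involve $Z_{i+1}^n$. Hence the switch has the correct input law, and its output has law $\mu_{\omega'}$. So \eqref{eq:law} is preserved, which proves (a). Given $\omega$, a move has probability at most $1-e^{-2\la_Q}\le2\la_Q$, and (b) follows from \eqref{eq:switch}.

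Let a piece $P$ start with the record $\omega_P$, and put $h_*=e^{-2\la_P}h(\omega_P)$. By Lemma \ref{lem:pieces}(b), every extension $\omega$ of $\omega_P$ within the piece has $h_*\le h(\omega)\le e^{4\la_P}h_*$. The height thus exceeds $h_*$ just before and just after any move in $P$, and it is constant between moves. So if $P$ contains a move, then $U>e^{-4\la_P}h(\omega)$ at every node of $P$, including its ends. Given a node, $U$ is uniform on $[0,h(\omega)]$. This proves (c), and also (d) because $\la_P\le1/16$.
\end{proof}

\subsection{Statement of result}

Let $A$ be the least power of two with $A\ge\max_k(k+1)\eta(k)$. Since the rows of $\Delta$ are nonincreasing from the diagonal on, $A\le2\nrm{\Delta}_\infty\le2M$. Put
\[
G(k)=\sum_{0\le l<k}\sqrt{\eta(l)},\qquad
m(k)=\max_i\sum_{0\le l<k}\etab_{i,i+l},\qquad
\sigma(k)=G(k)\sqrt{m(k)/k}.
\]

\begin{theorem}\label{thm:main}
There are a universal constant $C$ and a universal integer $j_0\ge40$ with the following property. Let $\mu$ be a probability measure on $\Omega^n$, with $\Omega$ finite. Let $j_0<j_1<\dots<j_J$ be integers with $j_s\le\frac87j_{s-1}$ and $A^22^{j_J}\ge n$. Then
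\[
\kappa(\mu)\le C\Bigl(A+\sum_{s=1}^J\sigma(A^22^{j_s})\Bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
For every probability measure $\mu$ on $\Omega^n$, with $\Omega$ finite:
\begin{itemize}
\item[(a)] $\kappa(\mu)\le CM$;
\item[(b)] if $\eta(k)\le c\,k^{-1}\log^{-a}(k+1)$ for all $k\ge1$, where $a>1/2$, then $\kappa(\mu)$ is bounded in terms of $a$ and $c$ only;
\item[(c)] $\kappa(\mu)\le C\nrm{\Delta}_\infty\log\log(n+16)$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $q=1.05$. The interval $(q^{s-1}j_0,q^sj_0]$ contains at least $q^{s-1}$ integers. Since $q^2<8/7$, we may take any of them as $j_s$.

By Cauchy--Schwarz, $G(k)^2\le2\sqrt k\sum_{l<k}\eta(l)\sqrt{l+1}$. Hence $\sum_{j\ge0}2^{-j}G(2^j)^2\le CM$. As $m\le M$, this gives $\sum_j\sigma(2^j)^2\le CM^2$. Choosing the best $j_s$ in each interval yields $\sigma(A^22^{j_s})\le CMq^{-s/2}$, and (a) follows.

In (b) we may assume $a<1$. For $k\ge2$, up to factors depending on $a$ and $c$, we have $A\lesssim1$, $G(k)\lesssim\sqrt k\log^{-a/2}k$ and $m(k)\lesssim\log^{1-a}k$. So $\sigma(A^22^{j_s})\lesssim j_s^{1/2-a}$, which is summable in $s$.

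For (c), the bound $\eta(l)\le A/(l+1)$ gives $\sigma\le2\sqrt{A\nrm{\Delta}_\infty}$, and $J\le C\log\log(n+16)$ terms suffice.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $k_0<k_1<\cdots$ be the finite sequence
\[
1,\ 2,\ 4,\ \dots,\ A^22^{j_0},\quad A^22^{j_1},\ \dots,\ A^22^{j_J}.
\]
Call level $r\ge1$ \emph{short} if $k_r\le A^22^{j_0}$, and \emph{long} otherwise. The windows of level $r$ are obtained by cutting $[0,n]$ at the multiples of $k_r$. By Lemma \ref{lem:pieces}(a), their pieces form nested partitions. The pieces of level $0$ are the steps.

\paragraph{Bad pieces.}
Take the path of Lemma \ref{lem:path}. A piece of level $r\ge1$ is \emph{bad} if it contains a move with length in $(k_{r-1},k_r]$. A bad piece is \emph{maximal} if it lies in no bad piece of higher level. The maximal pieces do not overlap, and they contain all moves of length greater than one.

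A maximal piece of level $r$ contains no move longer than $k_r$. So if its window $I$ starts at $a$, it changes only sites in $(a,a+2k_r)$. For each such window, fix for now an integer $T_I\in(a+2k_r,a+3k_r]$.

Let $P$ be a piece of level $r\ge1$, and condition on its starting record $\omega$. Let $\beta_P$ be the probability that $P$ is bad and maximal. If $\beta_P>0$, let $\zeta_P$ and $\zeta'_P$ be the laws of the configurations at the two ends of $P$, given this event. They have the same marginal on the sites from $T_I$ on. Moreover,
\begin{equation}\label{eq:dom}
\beta_P\zeta_P\le5\la_P\mu_\omega,\qquad\beta_P\zeta'_P\le5\la_P\mu_\omega.
\end{equation}
Both bounds follow from Lemma \ref{lem:path}(c). For the second, note that the configuration at the end of $P$ has law $\int\mu_{\omega'}\,\nu(d\omega'\mid\omega)\le e^{2\la_P}\mu_\omega$, and that $4e^{1/8}<5$.

Lemma \ref{lem:path}(b) gives
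\begin{equation}\label{eq:beta}
\beta_P\le2\eta(k_{r-1})\,\E\Bigl[\sum_{Q\subset P}\la_Q\Bigm|\omega\Bigr].
\end{equation}
By Lemma \ref{lem:pieces}(d), and (e) with $Y=\Lambda_I$, it follows that
\begin{equation}\label{eq:rare}
\E\sum_P\la_P\beta_P\le C\eta(k_{r-1})\sqrt{k_r}\,D_I.
\end{equation}

\paragraph{The coupling.}
Contract each maximal piece of the path to a single \emph{jump} between its end nodes. The occupation measure of the transitions of the contracted path is a unit flow on the nodes, from $\mu$ to $\nu$. By Lemma \ref{lem:path}(d), every node retains at least $3/4$ of its original mass.

At the long levels we now change how the two ends of a jump are paired. Given $\omega$, pair the configurations by Lemma \ref{lem:recouple}, applied to $\zeta_P,\zeta'_P$ with $\rho=\mu_\omega$, $T=T_I$ and $\theta=\beta_P/(5\la_P)$. This is allowed by \eqref{eq:dom}. Then draw the end record from its former conditional law given the end configuration. The laws of the starting and ending nodes of the jump are unchanged. We therefore still have a unit flow, with the same mass through every node.

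Run the Markov chain that leaves each node in proportion to this flow. Every transition extends the record, so induction on the number of steps in the record shows that the chain has exactly this flow as its occupation measure. Its first and last configurations couple $\mu$ and $\nu$, and its final record has the law it has under $\nu$.

For each piece $P$ of level $r\ge1$ of the final record, let $p_P$ be the probability with which the chain takes the jump across $P$ from its node at the start of $P$. Put $p_P=0$ if the chain has no node there. For a step $Q$, define $p_Q$ likewise as the probability of a move that was not contracted. Such a move changes only the current site. By Lemma \ref{lem:path}(c) and (d), at every level
\[
p_P\le\tfrac43\cdot4\la_P\le6\la_P.
\]
The identity of occupation measures has the following consequence. In an expectation of a sum over pieces, a term $p_P\,g(\omega,z)$, evaluated at the starting node, may be replaced by $\beta_P\int g(\omega,z)\,\zeta_P(dz)$.

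\paragraph{Measuring the cost.}
Let $W_u$ be the sum, over the nodes visited by the chain, of the probability that the next transition changes site $u$. Stop when the running sum first exceeds $1$. A union bound before that time, and Markov's inequality for the event that it arrives, give
\[
\P(\text{site $u$ ever changes}\mid Z_0)\le2\,\E[\min\{1,W_u\}\mid Z_0].
\]
Define the \emph{cost} of a nonnegative random vector $W$ as $(\sum_u\E\min\{1,W_u\}^2)^{1/2}$. Then $d(\mu,\nu)$ is at most twice the cost of $W$. Cost is subadditive, so we may estimate the levels separately.

By Lemma \ref{lem:pieces}(d) and (f), level $0$ costs at most $C\sqrt D$. At a level $r\ge1$, write $k=k_r$. Each window affects fewer than $3k$ sites, and each site is affected by at most three windows. So the squared cost of the level is at most three times the sum of the squared costs of its windows.

\paragraph{Short levels.}
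Here $\eta(k_{r-1})\le2A/k$. A window contributes at most $\sum_Pp_P$ to each site it affects. By Lemma \ref{lem:pieces}(f) and \eqref{eq:rare}, its squared cost is at most $CA\sqrt k\,D_I$. Summing the geometric series, the short levels together cost at most
\begin{equation}\label{eq:short}
C\sqrt A\,(A^22^{j_0})^{1/4}\sqrt D=C\,2^{j_0/4}A\sqrt D.
\end{equation}

\paragraph{Long levels: decoupling.}
Let $s_{P,u}$ and $v_{P,u}$ be the functions from Lemma \ref{lem:recouple}, evaluated at the start of $P$. A window $I$ contributes at most $S_{I,u}+V_{I,u}$ to $W_u$, where
\[
S_{I,u}=\sum_Pp_Ps_{P,u},\qquad V_{I,u}=\sum_Pp_Pv_{P,u}.
\]
Put $c_u=\sum_{l=a+1}^u\etab_{lu}$, so that $\psi_u\le c_u\,\eta(T_I-u)$. For $a<u<T_I$, Lemmas \ref{lem:pieces}(f), \ref{lem:recouple} and \ref{lem:pieces}(d) give
\[
\E\min\{1,S_{I,u}\}^2\le C\,\E\sum_P\la_P\beta_P\frac{10\la_P\psi_u}{\beta_P}\le CD_I\,c_u\,\eta(T_I-u).
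\]

We now take the $T_I$ uniformly distributed on their $k$ possible values, and use the mixture of the resulting couplings. By Minkowski's inequality, the $L^2$ bounds at each site may be averaged over this choice. All our other estimates are uniform in it. Since $\eta$ is nonincreasing, the average of the present bound is at most $C\sqrt{D_Ic_u}\,G(k)/k$. Also
\[
\sum_{a<u<a+3k}c_u\le3k\,m(3k)\le9k\,m(k).
\]
Hence the terms $S$ of this level contribute at most
\begin{equation}\label{eq:S}
C\sigma(k)\sqrt D.
\end{equation}

\paragraph{Long levels: transport.}
Write $k=A^2x$. Then $k_{r-1}\ge A^2x^{7/8}$, so
\begin{equation}\label{eq:gain}
\eta(k_{r-1})\sqrt k\le x^{-3/8}.
\end{equation}
We shall also use the elementary bound
\begin{equation}\label{eq:log}
\beta\log(5\la/\beta)\le\beta\log x+5\la/x.
\end{equation}
Split the sum defining $V_{I,u}$ into three parts.

(i) \emph{Small pieces with $\la_P\le\Lambda_I/x$.} By Lemma \ref{lem:pieces}(c), these contribute at most $C\Lambda_I/x$ to each site. Their squared cost is at most $Ckx^{-2}D_I=CA^2x^{-1}D_I$.

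(ii) \emph{The other small pieces and the first $\lceil x^{1/3}\rceil$ full pieces.} There are at most $Cx^{1/3}$ of these. By Cauchy--Schwarz, $p_P^2\le6\la_Pp_P$ and Lemma \ref{lem:recouple}, their squared cost is at most
\[
Cx^{1/3}\kappa_*^2\,\E\sum_P\la_P\beta_P\log(5\la_P/\beta_P)\le C\kappa_*^2\,x^{-1/24}(\log x)\,D_I.
\]
The last inequality uses \eqref{eq:rare}, \eqref{eq:gain} and \eqref{eq:log}.

(iii) \emph{The remaining full pieces.} Write $\sum'$ for a sum over these. Whether a piece is among them is determined by its starting record. Let $Y$ indicate that there is at least one. By Lemma \ref{lem:pieces}(d) and Markov's inequality, $\nrm{Y}_2^2\le Cx^{-1/3}D_I$. So \eqref{eq:beta}, Lemma \ref{lem:pieces}(e) and \eqref{eq:gain} give
\[
\E\sum\nolimits'\beta_P\le C\eta(k_{r-1})\bigl(x^{-1/6}\sqrt k+1\bigr)D_I\le Cx^{-13/24}D_I.
\]
Now use $\min\{1,y\}^2\le y$ and $\sum_uv_u\le\sqrt{3k}\nrm{v}_2$. The squared cost of these pieces is at most
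\[
C\kappa_*\sqrt k\ \E\sum\nolimits'\beta_P\sqrt{\log(5\la_P/\beta_P)}\le C\kappa_*A\,x^{-1/24}(\log x)\,D_I,
\]
by $\sqrt y\le1+y$, \eqref{eq:log} and $\E\sum'\la_P\le CD_I$.

Altogether, the terms $V$ of this level cost at most $C(\kappa_*+A)x^{-1/50}\sqrt D$. The values of $x$ at the long levels are distinct powers of two exceeding $2^{j_0}$. Their total cost is therefore at most
\begin{equation}\label{eq:V}
C\,2^{-j_0/50}(\kappa_*+A)\sqrt D.
\end{equation}

\paragraph{Conclusion.}
None of the constants so far depends on $j_0$. Fix $j_0\ge40$ so that $C2^{-j_0/50}\le1/4$ in \eqref{eq:V}. Adding level $0$, \eqref{eq:short}, \eqref{eq:S} and \eqref{eq:V}, and letting $\eps\to0$, we obtain
\begin{equation}\label{eq:self}
d(\mu,\nu)\le\Bigl(\tfrac12\kappa_*+CA+C\sum_{s=1}^J\sigma(A^22^{j_s})\Bigr)\sqrt{H(\nu|\mu)}.
\end{equation}

To bound $d(\nu,\mu)$, apply Lemma \ref{lem:recouple} with $\zeta_P$ and $\zeta'_P$ interchanged, and run the chain backwards along the flow. The quantities $p_P$, $s_{P,u}$ and $v_{P,u}$ are then evaluated at the end node of $P$. Lemma \ref{lem:path}(c) holds at both ends of a piece, so every estimate above is unchanged. Thus $d(\nu,\mu)$ also satisfies \eqref{eq:self}.

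The argument used the mixing coefficients only as upper bounds. It therefore applies to every continuation of $\mu$, with the same $A$, $\sigma$ and $\kappa_*$. Hence $\kappa_*$ is at most the bracket in \eqref{eq:self}. Since $\kappa_*$ is finite, the theorem follows.\qed

\section{Slow polynomial mixing}\label{sec:counter}

We close with a limit on how far the summability condition can be relaxed.

\begin{theorem}\label{thm:counter}
For every $0<\gamma<2/3$ and $t>0$ there are a finite $\Omega$, an integer $n$, a measure $\mu$ on $\Omega^n$ and a set $E$ such that
\[
\eta(k)\le9k^{-\gamma}\quad(k\ge1),\qquad\mu(E)\ge\tfrac18,\qquad\mu\{d_c(\cdot,E)\ge t\}\ge\tfrac18.
\]
In particular, by \eqref{eq:tal}, this rate gives no bound on $\kappa(\mu)$.
\end{theorem}

\begin{proof}
We may assume $\gamma>1/2$. For a large integer $q$ put
\[
F=2^q,\quad L=\lceil F^{\gamma/(1-\gamma)}\rceil,\quad s=FL,\quad N=(q+1)L^2,\quad R=\lceil N/s\rceil+1.
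\]
Then $s^\gamma\le L$. Since $\gamma/(1-\gamma)<2$, we have $F/R\to\infty$ as $q\to\infty$.

The sequence consists of $Rs$ \emph{data} sites followed by $F$ \emph{flags}. The data sites form $R$ consecutive rounds of length $s$, and each round is split into $F$ groups of size $L$. Data site $i$ carries signs $b_i,e_{i1},\dots,e_{iN}$. All these signs are independent and uniform. Put $\xi_l=\prod_{i\le l}e_{il}$ for $l\le N$.

Divide $\{1,\dots,N\}$ into consecutive phases $0,\dots,q$ of length $L^2$, and let $a_l=2^{-r}/L$ in phase $r$. Let $p$ be the point of $[0,1]$ nearest to $\frac12+\sum_la_l\xi_l$.

Given the data, the flags are independent. Flag $g$ draws a sign $y_g$, equal to $+1$ with probability $p$. It also points to one uniformly chosen site of group $g$ in each round. Its symbol lists these $R$ sites, together with the product of $y_g$ and their $b$-signs. Thus $y_g$ can be read from the flag and the sites to which it points.

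We estimate $\etab_{ij}$. It vanishes if $i$ is a flag, and the required bound is trivial if $j=i+1$. So let $i$ be a data site and $i+2\le j\le n$.

If $j-i>3s$, a whole round lies strictly between $i$ and $j$. Its $b$-signs make the products listed in the flags independent and uniform, and independent of the rest of $X_j^n$, whatever the history. Hence $\etab_{ij}=0$.

Suppose $j-i\le3s$. Changing $b_i$ matters only if a flag points to $i$, which has probability $1/L$. Now change the signs $e_{il}$. Because site $i+1$ is not observed, the $\xi_l$ with $l>i$ are uniform and independent, and are independent of the data in $X_j^n$ and of all $b$-signs. So the only effect is on the law of $(y_1,\dots,y_F)$, through a shift of $\sum_la_l\xi_l$ by $0$ or $\pm2a_i$. There is no effect if $i>N$.

If $i$ is in the last phase, $p$ moves by at most $2/(FL)$, and the law of $y$ moves by at most $2/L$. Otherwise the next phase contributes a simple random walk with $L^2$ steps, and the shift is two spacings of its lattice. Its law is unimodal with atoms at most $1/L$, so the effect is again at most $2/L$. Thus
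\[
\etab_{ij}\le3/L\le3s^{-\gamma}\le9(j-i)^{-\gamma}.
\]

Let $E$ and $E'$ be the sets of configurations in the support for which all $y_g$ equal $-1$ and $+1$, respectively. The central limit theorem for phase $0$, and the symmetry of the other phases, show that $\P(p=0)=\P(p=1)\ge1/8$ for large $q$. So both sets have measure at least $1/8$.

Let $x\in E'$ and $z\in E$. For each $g$, they differ either at flag $g$ or at one of the $R$ sites to which that flag points in $x$. These $F$ sets of $R+1$ sites are disjoint and depend only on $x$. Taking $\alpha$ constant on their union gives $d_c(x,E)\ge\sqrt{F/(R+1)}$, which exceeds $t$ for large $q$.
\end{proof}

Two questions are left open. For the rate $k^{-\gamma}$, the convex distance inequality is dimension-free when $\gamma>1$ and can fail when $\gamma<2/3$; we have not determined the critical exponent. We also do not know whether the factor $\log\log n$ in Corollary \ref{cor:main}(c) is needed for measures whose coefficients have no summable majorant depending on $j-i$ alone.

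\end{document}
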